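# LIST RECOVERY OF SPARSE OFDM CHANNELS FROM $1+\epsilon$ DETERMINISTIC PILOTS PER TAP AT HIGH SNR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how few deterministic pilot tones an $N$-subcarrier OFDM system needs when the discrete channel has $S$ nonzero taps at unknown delays. At least $S$ tones are necessary, and Prony's method uses $2S$. Below $(2-o(1))S$, known worst-case methods for very sparse channels search exponentially many delay profiles. We prove that $(1+o(1))S$ equally spaced pilots, with spacing coprime to $N$, confine *every* $S$-sparse channel to a list of $2^{N^{o(1)}}$ delay profiles. A deterministic procedure computes the list in $2^{N^{o(1)}}$ operations. Both bounds are $2^{S^{o(1)}}$ when $S$ is at least a fixed power of $N$. The delays and gains are arbitrary, but the noise must be zero or at most $N^{-O(S)}$ times the weakest tap. It follows that complex Reed–Solomon codes on $N$th roots of unity can be list decoded, within the same bounds, to a $1-o(1)$ fraction of a growing minimum distance, even when the rate tends to one. The results are asymptotic in $N$.

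*Index Terms*— Channel estimation, deterministic pilots, list decoding, OFDM systems, Prony's method

## 1. INTRODUCTION

A coherent OFDM receiver pays for its knowledge of the channel in subcarriers, since a tone that carries a pilot carries no data. At high signal-to-noise ratio (SNR), the number of pilots determines the leading loss in spectral efficiency.

For a channel of length $L$, Negi and Cioffi [1] showed that $L$ equally spaced pilots are the right choice. If only $S\ll L$ taps are significant, compressed sensing reduces the count to $S$ times logarithmic factors, using random tones [2]. Applebaum, Bajwa, Calderbank, Haupt and Nowak [3] gave guarantees for deterministic tones, selected as the values of a polynomial of degree at least two. Their analysis needs a pilot count polynomially larger than $S$, and they leave its spectral efficiency unquantified. In their experiments, equally spaced tones perform poorly with the Dantzig selector.

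Kannu and Schniter [4] identified the limit. The sparse block-fading channel has capacity pre-log $1-S/N$, and $S+1$ pilots identify a channel with Gaussian gains if the receiver examines all $\binom LS$ delay profiles. Prony's method avoids that search but uses $2S$ pilots [5]. Forward–backward smoothing needs about $3S/2$, and only for generic gains [6]. This leaves a basic question: can one approach one pilot per tap, for every channel, without an exponential search?

Below $2S$ pilots, two channels can produce the same observations, so a guarantee for every channel must allow a list of candidates. Our main contribution is that, with $(1+o(1))S$ equally spaced pilots and exponentially small noise, both the list and the work needed to find it are $2^{N^{o(1)}}$. For Rayleigh gains the receiver can then pick out the true channel with high probability, whatever its delays. For arbitrary gains, $N^{o(1)}$ additional random tones do the same when there is no noise and $N\geq 2L$.

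The closest earlier work is in coding theory. Observations on $M$ equally spaced tones form a Reed–Solomon syndrome [5], and Parvaresh and Hassibi [7] brought algebraic list decoding to compressed sensing. The Guruswami–Sudan algorithm [8] requires $M\geq(2-o(1))S$ when $S=o(L)$. Brakensiek, Chen, Putterman, Zhang and Zheng [9] and Jeronimo [10] recently reached list-decoding capacity over prime fields in polynomial time. Their theorems concern a gap $M-S$ that is a fixed fraction of the block length, and in that regime their bounds are much smaller than ours. For sparse channels the relative gap tends to zero. When $S=L^\kappa$ with $0<\kappa<1$, we know of no earlier bound $2^{S^{o(1)}}$ on even the size of the list. Spatial coupling also attains one measurement per nonzero entry, but for random non-Fourier matrices at proportional sparsity [11].

Our proof is analytic. It uses equilibrium measures with an upper constraint, which Rakhmanov [12] introduced and Kuijlaars [13] used to describe the eigenvalues found by the Lanczos method. The idea of growing a decoded region from a seed comes from spatial coupling [11]. Decoding one part of a word to make the remainder easier is familiar from Reed–Muller codes [14].

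## 2. SYSTEM MODEL

We use the discrete model of [3]. The channel $h\in\mathbb C^L$, with $L\leq N$, is nonzero and has at most $S$ nonzero taps. Their smallest magnitude is $h_{\min}$. Fix a spacing $a$ coprime to $N$ and take the pilots

$$\mathcal P=\{am \bmod N:\ 0\leq m<M\},\qquad M\leq N,$$

each with energy $\mathcal E_{tr}/M$. This is the degree-one analogue of the selection in [3]. We do not require $N$ to be prime.

Write $z_t=e^{-2\pi it/N}$, and call the indices $t\in\mathbb Z_N$ *nodes*. Put $x_{a\ell}=h_\ell$ for $0\le\ell<L$, and $x_t=0$ at all other nodes. The support $T$ of $x$ is the *delay profile*. After division by the training symbols, the receiver has

$$y_m=\sum_{t\in T}x_tz_t^m+w_m,\qquad 0\leq m<M. \tag{1}$$

The main theorem allows any small perturbation $w$. For Gaussian receiver noise of variance $\sigma^2$, the $w_m$ have variance $M/\mathsf{SNR}$, where $\mathsf{SNR}=\mathcal E_{tr}/\sigma^2$.

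We count complex arithmetic operations and comparisons of moduli, with the $z_t$ given. Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line.

## 3. SPARSE RECOVERY BACKGROUND

Any $M$ columns of the Vandermonde matrix in (1) are independent. A candidate profile of size at most $M$ therefore determines its gains by least squares, and the problem is to find $T$.

Our procedure repeatedly applies the following stable form of Prony's method. It is standard in substance, and a proof is included in the appendix.

**Lemma 3.1** (Prony's Method). *Let $N\geq4$ and $1\leq r<N$. Suppose that $\beta\in\mathbb C^N$ has at most $r$ nonzero entries and that*

$$\Big|\tilde y_j-\sum_t\beta_tz_t^j\Big|\leq\eta,\qquad 0\leq j<2r.$$

*From $\tilde y$ and $r$ one can compute, in $N^{O(1)}$ operations, a vector $\widehat\beta$ with $\|\widehat\beta-\beta\|_\infty\leq N^{6r}\eta$.*

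A polynomial $\Phi(z)=\sum_i\Phi_iz^i$ acts as a filter on the observations. The sequence $\tilde y_j=\sum_i\Phi_iy_{i+j}$ again has the form (1), with gains $x_t\Phi(z_t)$ and with $M-\deg\Phi$ terms. If a few filtered gains dominate all the others, Lemma 3.1 locates them.

## 4. DETERMINISTIC LIST RECOVERY PROCEDURE

A *script* is a sequence of instructions that enlarge a set $D$ of found nodes, starting from $D=\emptyset$. There are two kinds of instruction.

- NAME$(t)$ adds the node $t$ to $D$.
- FILTER$(\zeta,r,j)$ takes a nonnegative integer vector $\zeta$, written as a list of its nonzero entries, or *atoms*. It requires $|D|+\sum_s\zeta_s+2r\leq M$. It filters $y$ by

$$\Phi(z)=\prod_{t\in D}(z-z_t)\prod_s\big(z-(1+N^{-2})z_s\big)^{\zeta_s}, \tag{2}$$

applies Lemma 3.1, and adds to $D$ the $j$ nodes with the largest $|\widehat\beta_t|$.

Ties are broken by a fixed rule. Every integer in a script takes $O(\log N)$ bits. Set

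$$\Lambda=\big\lceil\exp\big((\log N)^{9/10}\big)\big\rceil=N^{o(1)}.$$

**Procedure 1: List Recovery from Equally Spaced Pilots**

1. Enumerate the binary strings of length $\Lambda$.
2. Run each string that encodes a valid script, allowing padding.
3. Put the resulting set $D$ on the list if $|D|\leq S$ and all its nodes correspond to delays below $L$.
4. Fit the gains on each listed set by least squares.

Naming the taps individually takes about $S\log N$ bits. A filter with a few zeros of high multiplicity has a much shorter description, and it can reveal many taps at once. The next section shows that a small number of such filters always suffices.

## 5. MAIN RESULTS

The core of the paper is the following lemma, whose proof is given in the appendix.

**Lemma 5.1.** *There are absolute constants $N_0$ and $C_0$ with the following property. Suppose that*

$$N\geq N_0,\qquad(\log N)^{-1/100}\leq\epsilon\leq1,\qquad(1+\epsilon)S\leq M\leq N. \tag{3}$$

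*If $y$ is given by (1), with $|T|\leq S$ and*

$$\|w\|_\infty\leq N^{-C_0M}h_{\min}, \tag{4}$$

*then some script of at most $\Lambda$ bits outputs $T$.*

Procedure 1 tries every such script, which gives our main theorem.

**Theorem 5.2.** *Assume (3). For every $y\in\mathbb C^M$, Procedure 1 uses $2^\Lambda N^{O(1)}$ operations and returns at most $2^\Lambda$ delay profiles. The list contains the profile of every $S$-sparse channel that satisfies (1) for some $w$ obeying (4). In particular, the procedure returns every $S$-sparse channel that fits $y$ exactly.*

The true channel can be selected from the list in two ways.

**Corollary 5.3.** *Assume (3).*

*(a) Fix any delay profile of size at most $S$, and let its gains be independent $\mathcal{CN}(0,1)$. Let the noise be Gaussian with $\mathsf{SNR}\geq N^{CM}$, for a sufficiently large $C$. Select the smallest listed set whose least-squares residual has norm at most $N^{-5S}$. With probability at least $1-3/N$ this set is $T$, so the estimate equals the least-squares estimate with known delays.*

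*(b) Let $N\geq2L$, fix any $S$-sparse channel, and suppose there is no noise. Observe $\Lambda+\lceil\log_2N\rceil$ additional tones, chosen independently and uniformly. With probability at least $1-1/N$, only the true channel on the list agrees with them.*

Several remarks are in order. First, the pilot count is optimal to leading order. One may take $\epsilon=(\log N)^{-1/100}$, while fewer than $S$ pilots leave infinitely many solutions even when the delays are known.

Second, consider a complex Reed–Solomon code whose evaluation points are distinct $N$th roots of unity and whose minimum distance is $M+1$. Its syndrome has the form (1) with $w=0$, where $x_t$ is the error at $z_t$ times a known nonzero number. Under (3), Theorem 5.2 with $L=N$ lists all codewords within distance $\lfloor M/(1+\epsilon)\rfloor$ of any received word. There is no restriction on the rate.

Third, the bound improves on exhaustive search when $S$ is much larger than $\Lambda$. This includes $S\geq N^\kappa$ for every fixed $\kappa>0$.

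## 6. DISCUSSION

The proof treats the zeros of a filter as a budget, initially $1+\epsilon/2$ zeros per unknown tap. A tap that has been found is cancelled by exactly one zero, so finding it frees the rest of its share. If a cluster of taps has been found, its neighbors can be decoded with a slightly larger budget per tap. When the budget reaches a power of $\log N$, Prony's method applies directly.

The difficulty is to obtain the first cluster and keep it growing when the taps and gains are adversarial. We obtain it recursively in a much shorter window, with almost no loss of budget. A maximum principle and Jensen's formula then force it to grow.

Theorem 5.2 is consistent with the experiments of [3], which use another estimator at moderate SNR. Accurate worst-case estimation from these pilots does require an exponentially large SNR when $M\ll L$. Indeed, some arc of angular length $2\pi S/L$ contains $S$ of the $L$ possible nodes. Choose a unit vector on them that annihilates the powers $0,\dots,S-2$ of the angle. By Taylor's theorem, each of its observations has modulus at most $\sqrt S\,(CM/L)^{S-1}$.

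We report no simulations. The threshold $N_0$ is far beyond practical sizes, and Procedure 1 is not proposed as a practical receiver.

## 7. CONCLUSIONS

At exponentially high SNR, $(1+o(1))S$ equally spaced pilots determine every $S$-sparse channel up to a list of $2^{N^{o(1)}}$ delay profiles, computable in comparable time. Thus, at polynomial sparsity, removing Prony's factor of two does not require a search exponential in $S$. We have not obtained polynomial list size or running time. Whether these are possible remains open, as does a worst-case result at polynomial SNR with other deterministic pilots.

## 8. APPENDIX

### 8.1. Proofs of Lemma 3.1 and Corollary 5.3

*Lemma 3.1.* Distinct $z_t$ are at least $4/N$ apart. A Lagrange polynomial on at most $r+1$ of them therefore has coefficient $\ell_1$ norm at most $N^r$.

Find a monic polynomial $q$ of degree $r$ minimizing $\sum_{j<r}|\sum_iq_i\tilde y_{i+j}|^2$. Comparison with a product of $r$ factors $z-z_t$ vanishing on the support of $\beta$ bounds each residual by $\sqrt r\,2^r\eta$. Divide $q$ by its coefficient $\ell_1$ norm, which is at least one. Lagrange interpolation then gives $|\beta_tq(z_t)|\leq N^{2r}\eta$ for all $t$.

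Interpolation also shows that $|q|\geq N^{-2r}$ at one of any $r+1$ nodes. Let $Z$ consist of the $r$ nodes where $|q|$ is smallest. Outside $Z$ we have $|\beta_t|\leq N^{4r}\eta$. Solving the first $r$ equations for a vector supported on $Z$ gives the claimed accuracy. ∎

*Corollary 5.3.* For (a), with probability at least $1-2/N$ we have $h_{\min}\geq1/N$, condition (4), and $\|w\|_2\leq N^{-5S}$.

Let $|U|\leq S$ with $T\not\subseteq U$, and put $p(z)=\prod_{t\in U}(z-z_t)$. The Gaussian variable $\sum_tx_tp(z_t)$ has variance at least $N^{-2S}$. Its modulus is below $N^{-3S}$ with probability at most $N^{-4S}$. Take a union bound over $U$ and use $\|p\|_2\leq2^S$. With probability at least $1-1/N$, the noiseless observation is at distance at least $N^{-4S}$ from the span of the columns in every such $U$. Hence $T$ passes the residual test, and only supersets of $T$ can pass.

For (b), two distinct channels agree on fewer than $L\leq N/2$ tones. Take a union bound over the list. ∎

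### 8.2. A logarithmic kernel

The rest of the appendix proves Lemma 5.1. Throughout, $N$ is sufficiently large. A measure is a nonnegative function $\nu$ on $\mathbb Z_N$, and $|\nu|$ is its total mass. For any function $\xi$, write $\xi(J)=\sum_{t\in J}\xi_t$. Let $I(t,\rho)$ be the set of nodes within cyclic distance $\rho$ of $t$.

**Lemma 8.1.** *There are a symmetric matrix $k$, weights $c_{st}=c_{ts}\geq0$, and a number $\Gamma$ with $\log N\leq\Gamma\leq C\log N$ such that the following hold, where $(\mathcal Lu)(t)=\sum_sc_{st}(u(t)-u(s))$.*

*(a) $k(s,t)=-\log\max(|z_s-z_t|,N^{-2})+O(N^{-2})$. Each row of $k$ has maximum modulus and cyclic total variation at most $\Gamma$.*

*(b) If $\xi\neq0$ has sum zero, then $\mathcal Lk\xi=\xi$ and $\|\xi\|^2:=\langle\xi,k\xi\rangle>0$.*

*(c) For every arc $J$, $\sum_{t\in J,\,s\notin J}c_{st}\leq\Gamma$.*

*Proof.* Define

$$k(s,t)=\int_0^H\Big(\sum_{j\in\mathbb Z}e^{-\tau|s-t+jN|}-\frac2{\tau N}\Big)\frac{d\tau}\tau .$$

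On the diagonal this is $\int_0^{HN/2}(\coth\tau-1/\tau)\,d\tau/\tau=\log(HN)+O(1)$. Choose $H\asymp N$ to make it $2\log N$. Off the diagonal, Poisson summation shows that the integral to infinity equals

$$\sum_{j\geq1}j^{-1}\cos(2\pi j(s-t)/N)=-\log|z_s-z_t|.$$

The omitted tail is $O(N^{-2})$. This proves (a).

Let $\Delta$ be the positive semidefinite Laplacian of the $N$-cycle. The sum over $j$ in the definition of $k$ is the $(s,t)$ entry of $2\sinh\tau\,(\Delta+2\cosh\tau-2)^{-1}$. Thus $k$ acts as $\psi(\Delta)$ on vectors of sum zero, where

$$\psi(\lambda)=\int_0^H\frac{2\sinh\tau}{\lambda+2\cosh\tau-2}\,\frac{d\tau}\tau .$$

This is a Stieltjes function with $\psi(0+)=\infty$. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function [15, Theorems 6.2 and 7.3]. Consequently,

$$\frac1{\psi(\lambda)}=c'\lambda+\int_{(0,\infty)}\frac\lambda{\lambda+\tau}\,d\varsigma(\tau)$$

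for some $c'\geq0$ and some positive measure $\varsigma$. Set $\mathcal L=(1/\psi)(\Delta)$. Its rows sum to zero. Its off-diagonal entries are nonpositive, because $(\Delta+\tau)^{-1}$ has nonnegative entries. This gives the weights and (b).

For $0<\lambda\leq4$, integration over $\tau\leq\sqrt\lambda$ gives $1/\psi(\lambda)\leq C\sqrt\lambda$. The eigenvalues of $\Delta$ are $\lambda_j=4\sin^2(\pi j/N)$, and $|\widehat{1_J}(j)|^2\leq4/\lambda_j$ for $j\ne0$. Hence $\langle1_J,\mathcal L1_J\rangle\leq CN^{-1}\sum_{j\neq0}\lambda_j^{-1/2}\leq C\log N$, which is (c). ∎

**Lemma 8.2.** *Let $u$ be a real function on $\mathbb Z_N$, let $\xi=\mathcal Lu$, and let $J$ be an arc.*

*(a) $(\max u-\min u)^2\leq4\Gamma\|\xi\|^2$ and $\xi(J)^2\leq\Gamma\|\xi\|^2$.*

*(b) $\xi(\{u>\lambda\})\geq0$ for every $\lambda$. At every minimizer of $u$ we have $\xi\leq0$, with strict inequality at some minimizer unless $u$ is constant.*

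*(c) If $u\geq0$ and $\lambda\geq0$, then $\xi(J\cap\{u\leq\lambda\})\leq\Gamma\lambda$.*

*(d) Suppose that $u\geq0$, $\|\xi\|_1\leq2N$ and $1\leq\rho\leq N/4$. If $\xi\geq\mu_1-\mu_2$ on $I(t,\rho)$ for measures $\mu_1,\mu_2$, then*

$$u(t)\geq\tfrac12\mu_1(I(t,\rho/2))-\int_{N^{-2}}^\rho\mu_2(I(t,\tau))\frac{d\tau}\tau-C .$$

*Proof.* We have $u=k\xi+u_0$ for a constant $u_0$, so (a) is Cauchy–Schwarz. Part (b) follows by summing over the edges that leave the set concerned. The graph is connected by Lemma 8.1(b).

For (c), put $u_1=\min(u,\lambda)$. Then $\mathcal Lu_1\geq\xi$ on $\{u\leq\lambda\}$, and $\mathcal Lu_1\geq0$ elsewhere. Lemma 8.1(c) gives $(\mathcal Lu_1)(J)\leq\Gamma\lambda$.

For (d), consider

$$U(z)=u_0-\sum_s\xi_s\log\max(|z-z_s|,N^{-2}).$$

On the disk of radius $N^{-2}$ about $z_s$ it equals $u(s)+O(1)$. Outside these disks it is harmonic, including at infinity. Hence $U\geq-C$ everywhere. Jensen's formula on the circle of radius $2\sin(\pi\rho/N)$ about $z_t$ now gives

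$$u(t)\geq\sum_s\xi_s\log^+\frac{2\sin(\pi\rho/N)}{\max(|z_s-z_t|,N^{-2})}-C .$$

The weight vanishes outside $I(t,\rho)$ and exceeds $1/2$ on $I(t,\rho/2)$. At cyclic distance $j\leq\rho$ it is at most $\log(\rho/\max(j,N^{-2}))$. This proves (d). ∎

### 8.3. Tasks and calls

We only have to show that a short script exists, so the construction may use full knowledge of $x$. Put

$$R=(\log N)^{1/9},\qquad\alpha=c\,\epsilon R^{-7},$$

where $c\leq1/100$ is a small absolute constant. Note that $e^R$ exceeds every fixed power of $\log N$.

Let $\gamma_t=\log|x_t|$ on $T$, and let $\gamma_t=\gamma_*:=\log h_{\min}-3\Gamma M$ elsewhere. For large $C_0$, condition (4) implies

$$3^M\|w\|_\infty\leq e^{\gamma_*-\Gamma M}. \tag{5}$$

A *task* consists of the set $D\subseteq T$ found before it begins, an integer measure $\zeta$, a set $A\subseteq T\setminus D$, a *rate* $f\geq1$ and a *margin* $V>0$. We require

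$$|D|+|\zeta|+n\leq(1+\epsilon/2)S,\qquad n:=f|A|. \tag{6}$$

A measure $\nu$ of mass $n$ has *level function* $\varphi_\nu=\gamma-k(1_D+\zeta+\nu)$. This models the logarithms of the filtered gains. Let $\varphi^*$ be $\varphi_{f1_A}$, shifted so that its maximum outside $D\cup A$ is zero.

To *solve* the task is to append instructions that find only nodes of $A$, including all those with $\varphi^*>V$. The *span* $d$ of the task is the number of nodes in a shortest arc containing $A$. Its *ratio* is $Q=\max(1,|A|/V)$. During the task, $K\subseteq A$ denotes the nodes found so far, and the nodes outside $D\cup K$ are *open*.

**Lemma 8.3.** *Let $\nu\geq1_K$ have mass $n$, and let $\varphi=\varphi_\nu-\theta$ for a real number $\theta$. Suppose that the set $O$ of open nodes with $\varphi>0$ lies in $A$. Let $v\geq8\Gamma$. After introducing at most $16n\Gamma/v$ atoms, one can find all open nodes with $\varphi>v$, and only nodes of $O$, in either of these ways:*

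*(a) by solving one task on $O$ with rate $f'\ge1$ and margin $v/2$, if $\nu\geq f'$ on $O$;*

*(b) by one FILTER instruction, if $|O|\leq\min(\epsilon S/4,\ v/(16\Gamma))$.*

We refer to (a) as a *call at rate $f'$ with tolerance $v$*.

*Proof.* Assume $O\neq\emptyset$, and take $f'=0$ in case (b). Round the cumulative sums of $\nu-1_K-f'1_O$ down to multiples of $q=\lfloor v/(8\Gamma)\rfloor$. This gives an integer measure $\omega$ of no greater mass, with at most $n/q$ atoms. By summation by parts, the rounding changes each level by at most $2q\Gamma\leq v/4$.

For (a), use the task with found set $D\cup K$ and measure $\zeta+\omega$. It satisfies (6).

For (b), use (2) with the same data and $r=|O|$. By (6) there are enough observations. At open taps, Lemma 8.1(a) gives

$$\big|\log|x_t\Phi(z_t)|-\varphi_\nu(t)\big|\leq v/4+C .$$

A node outside $T$ is open and is not in $O$, so $\theta\geq\gamma_*-\Gamma M$. By (5), the noise and the taps outside $O$ together contribute at most $\eta=CNe^{\theta+v/4}$ to each filtered observation.

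Apply Lemma 3.1, and let $j$ be the number of nodes with $|\widehat\beta_t|>N^{6r}\eta$. They all lie in $O$. Since $v/2\geq8r\log N$, they include every open node with $\varphi>v$. ∎

### 8.4. Equilibrium states

Within a task, assign an interval of allowed masses to each node. Unless stated otherwise, it is $\{0\}$ on $D$, $\{1\}$ on $K$, and $[0,\infty)$ at open nodes. Among allowed measures of mass $n$, maximize the strictly concave function

$$E(\nu)=\langle\gamma-k(1_D+\zeta),\nu\rangle-\tfrac12\langle\nu,k\nu\rangle .$$

Let $\varphi$ be the level function of the maximizer, minus its Lagrange multiplier. We call $(\nu,\varphi)$ a *state*. The optimality conditions are

$$\begin{aligned}&\varphi(t)\geq0\ \text{ if }\nu_t\text{ is above its lower limit},\\ &\varphi(t)\leq0\ \text{ if }\nu_t\text{ is below its upper limit}.\end{aligned} \tag{7}$$

Any two states satisfy $\mathcal L(\varphi'-\varphi)=\nu-\nu'$. Lemma 8.2(b) therefore gives a *comparison principle*: for $v\geq0$,

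$$\varphi'\geq\varphi-v\ \text{ on }\{\nu'>\nu\}\quad\Longrightarrow\quad\varphi'\geq\varphi-v\ \text{ everywhere}. \tag{8}$$

This also holds when $\nu=\nu'$. For every pair of states compared below, the nodes with a finite upper limit in either state can then hold less than $n$ in total. Some node with no upper limit thus has positive mass. Both level functions vanish there, so they coincide.

The *base state* uses the default intervals. When $K$ grows, the feasible set shrinks. Successive base states $\nu,\nu^+$ therefore satisfy

$$E(\nu)-E(\nu^+)\geq\tfrac12\|\nu-\nu^+\|^2. \tag{9}$$

### 8.5. Solving a task

Assume $1+\epsilon/4\leq f\leq2\Gamma^3$. Section 8.6 verifies this range for every rate that arises. Replace $V$ by $\min(V,|A|)$, so that $V=|A|/Q$. Write $P$ for quantities of the form $(Q\log N)^C$.

If $|A|\leq(Q\log N)^{C_*}e^{2R^3}$, for a sufficiently large constant $C_*$, simply name all of $A$. Otherwise, work in rounds as follows. The lower bound on $|A|$ ensures that all tolerances exceed $8\Gamma$. Put $g=(1+\alpha)f$. Let $K_0$ and $(\nu,\varphi)$ be the found set and base state at the start of the round.

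**Step 1: Find a window.** If at most $V/(32\Gamma)$ open nodes have $\varphi^*>V/2$, finish the task by Lemma 8.3(b), using the measure $f1_A$ and tolerance $V/2$.

Otherwise put $u=\varphi^*-\varphi$. Then $\mathcal Lu=\nu-f1_A$, and $u$ has total variation at most $2n\Gamma$. For some $\lambda\in[V/4,V/2]$, the set $Z=\{u>\lambda\}$ is therefore a union of at most $P$ arcs.

Open nodes have $\varphi\leq0$, so $|A\cap Z|>V/(32\Gamma)$. Nodes of $Z\setminus(D\cup A)$ have $\varphi<-V/4$ and carry no mass. Lemma 8.2(b) gives $\nu(Z)\geq f|A\cap Z|$.

Intersect $Z$ with a shortest arc containing $A$. Cut the result into at most $P$ arcs of length at most $N/2$, each of which is a singleton or has mass at most $V/(50\Gamma)$. Discard the arcs whose mass is below $\alpha/R$ times the average. One remaining arc $W$ satisfies

$$\nu(W)\geq|A|/P,\qquad\nu(W)\geq(1-\alpha/R)fb,\qquad B:=A\cap W,\quad b:=|B|. \tag{10}$$

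If $\nu(W)>V/(50\Gamma)$, then $W$ is one open node of $A$. Name it and end the round. By (9) and Lemma 8.2(a), the base energy drops by at least $|A|^2/P$. From now on assume $\nu(W)\leq V/(50\Gamma)$.

Every other state $(\nu',\varphi')$ in this round changes the base intervals only on a subset of $B$, where it uses subintervals of $[0,g]$. We claim that

$$|\varphi'-\varphi|<V/4,\qquad\text{and hence}\qquad\nu'(W\setminus B)=0. \tag{11}$$

Put $u=\varphi'-\varphi$ and $\xi=\nu-\nu'$. By (7), $\xi_tu(t)\leq0$ wherever the interval is unchanged. Since $gb\leq2\nu(W)$,

$$\|\xi\|^2=\langle\xi,u\rangle\leq3\nu(W)\max|u| .$$

Also $n-|K_0|\geq\epsilon|A|/4>2\nu(W)$. Each of the two measures therefore has mass at a node with no upper limit in either state. By (7), $\min u\leq0\leq\max u$. Lemma 8.2(a) now gives $\max|u|\leq12\Gamma\nu(W)<V/4$, proving (11).

**Step 2: Try a higher rate.** If $f<\Gamma^3$, let $(\nu^0,\varphi^0)$ be the state with upper limit $g$ on $B\setminus K_0$. Make a call at rate $g$ with tolerance $v=e^{-4R}\nu(W)$. This is allowed by (7), since every open node of positive level has mass $g$.

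If $f\geq\Gamma^3$, use upper limit $1$ instead, and apply Lemma 8.3(b) with $v=\nu(W)/(4\Gamma)$. This is allowed because $b\leq2\nu(W)/\Gamma^3$.

In either case, (8) gives $u:=\varphi^0-\varphi\geq0$. Afterwards $\varphi^0\leq v$ at all open nodes and $\nu^0\geq1$ on $K$. The new base state thus satisfies $\varphi^+\geq\varphi^0-v$, again by (8).

Suppose $\max u\geq2v$. Then $\varphi^+-\varphi$ is at least $v$ somewhere. It is nonpositive at an open node outside $W$ where $\nu>0$. By (9) and Lemma 8.2(a), the energy drops by at least $v^2/(8\Gamma)$, and we end the round. This always happens when $f\geq\Gamma^3$: there $(\nu-\nu^0)(W)\geq\nu(W)/2$, and Lemma 8.2(c) applies.

Otherwise, Lemma 8.2(c) gives $\nu^0(W)\geq\nu(W)-2\Gamma v$. Let $\mu=1_B$, and define the *deficiency* $\delta=(g-\nu^0)1_B\geq0$. By (10) and (11),

$$\delta(W)\leq(1+2/R)\alpha fb,\qquad\nu(W)\leq4fb. \tag{12}$$

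In particular, $b\geq|A|/P$ and $|W|\geq b\geq e^{2R^3}$.

Identify $W$ with an interval of integers. Call $t\in B$ *good* if $\delta(J)\leq R\alpha f\mu(J)$ for every interval $J$ containing $t$. Any finite family of intervals has a subfamily with the same union and overlap at most two. Hence at most $4b/R$ points of $B$ are not good. No good point lies in $K_0$, because $g-1\geq\epsilon f/5>2R\alpha f$.

**Step 3: A way to plant a seed.** Suppose that an interval $\Sigma\subseteq W$ and a rate $1\leq f'\leq f$ satisfy

$$\mu(\Sigma)\geq e^{-3R}b,\qquad\delta(\Sigma)\leq(1-2/R)(g-f')\mu(\Sigma). \tag{13}$$

We claim that, after one call at rate $f'$, at least $\mu(\Sigma)/R$ nodes of $\Sigma$ have been found in this round. The call has span at most $|\Sigma|$ and ratio at most $\log^3N$.

Let $(\nu',\varphi')$ be the state with mass fixed at $\nu^0$ on the current $K$, and with upper limit $f'$ on $(B\cap\Sigma)\setminus K$. By (8), $u:=\varphi'-\varphi^0+v\geq0$. Put $\xi=\nu^0-\nu'$, and let $p$ be the number of nodes of $\Sigma$ found in Step 2. These have $\nu^0=g$, while $\nu^0=1\leq f'$ on $K_0$. By (11) and (13),

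$$\xi(\Sigma)\geq(g-f')\big(2\mu(\Sigma)/R-p\big).$$

Set $\lambda=(g-f')\mu(\Sigma)/(R\Gamma)$. By (12) and (13), $\lambda\geq2v$. Lemma 8.2(c) gives

$$\xi(\Sigma\cap\{u>\lambda\})\geq(g-f')\big(\mu(\Sigma)/R-p\big).$$

A node contributing positively to this sum is open and has $\nu^0>0$. It therefore has $\varphi^0\geq0$ and $\varphi'>\lambda/2$. By (7), its mass $\nu'$ equals $f'$, so it contributes at most $g-f'$. There are thus at least $\mu(\Sigma)/R-p$ such nodes. A call with tolerance $\lambda/2$ finds them all, and its ratio is at most $4R\Gamma/\alpha\leq\log^3N$.

**Step 4: The concentrated case.** Put $\ell=e^{-R^3}|W|$. Suppose that some good $t$ has $\mu(I(t,\ell))>e^{-3R}b$. Apply Step 3 with

$$\Sigma=I(t,\ell)\cap W,\qquad f'=g-2R\alpha f.$$

End the round, having found at least $e^{-3R}b/R$ nodes. In the remaining steps we may assume that

$$\mu(I(t,\ell))\leq e^{-3R}b\qquad\text{for every good }t. \tag{14}$$

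**Step 5: Choose a seed.** Starting at the left end of $W$, partition the integers into dyadically nested cells of lengths $2^j\lfloor e^{-R}|W|\rfloor$, for $0\leq j\leq\lceil2R\rceil$. One of the largest cells contains $W$. Let $\bar\mu$ be $\mu$ plus a mass $b$ at each of the two integers adjacent to $W$. For a cell $I$, let $11I$ be the concentric interval eleven times as long.

Call $I$ *regular* if at least half of its points of $B$ are good and

$$\bar\mu(11I)\leq R^2\mu(I).$$

The cells failing the first condition cover at most $8b/R$ points of $B$, as one sees by taking the maximal ones. Those failing the second cover at most $33b/R^2$ points at each scale. The smallest cells with $\mu(I)<e^{-2R}b$ cover at most $2e^{-R}b$ points.

By (12) and averaging, there is a smallest cell $I_0$ such that $I_0$ and all its ancestors $I_1,I_2,\dots$ are regular, and

$$\mu(I_0)\geq e^{-2R}b,\qquad\delta(I_0)\leq(1+C_1/R)\alpha f\mu(I_0),$$

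with $C_1$ absolute. Apply Step 3 to $\Sigma=I_0\cap W$, choosing

$$g-f'=\frac{1+C_1/R}{1-2/R}\,\alpha f,\qquad\text{so that}\qquad f'\geq(1-C\alpha/R)f. \tag{15}$$

Some nodes just found may have $\nu^0<1$, so we adjust the state before comparing further. Let $(\nu^1,\varphi^1)$ have intervals $[1,g]$ on $K\setminus K_0$ and $[0,g]$ on $B\setminus K$. By (8), $\varphi^0\geq\varphi^1$.

Suppose that $\nu^1_t>\nu^0_t$ and that $\nu^1_t$ is above its lower limit. Then (7) makes $t$ a minimizer of $\varphi^0-\varphi^1$, contradicting Lemma 8.2(b). Mass therefore increases only at nodes of $\Sigma$ where it is raised to one. Since total mass is conserved, the measure $\delta'=(\nu^0-\nu^1)^+$ satisfies

$$|\delta'|\leq\delta(I_0)\leq2\alpha f\mu(I_0).$$

Call a good point *very good* if also $\delta'(J)\leq R\alpha f\mu(J)$ for every interval $J\subseteq W$ containing it. At most $4\mu(I_0)/R$ good points fail this test. Each $I_j$ therefore contains at least $\mu(I_j)/4$ very good points. At each of them $\nu^1\geq g-2R\alpha f>1$, so $\varphi^1\geq0$.

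**Step 6: Grow the seed.** Suppose that at least $\mu(I_j)/R$ nodes of $I_j$ have been found in this round. This holds for $j=0$. If $\mu(I_j)\geq b/R^2$, end the round, having found at least $b/R^3$ nodes. Otherwise regularity gives $\bar\mu(11I_j)<b$, so $11I_j\subseteq W$.

Let $(\nu',\varphi')$ be the state with mass one on the current $K$ and upper limit $g$ on $B\setminus K$. The preceding state is $\nu^1$ when $j=0$, and the previous $\nu'$ otherwise. It has mass at least one on the current $K$ and the same intervals at open nodes. Successive uses of (8) give $u:=\varphi'-\varphi^1\geq0$. On $W$, by (11),

$$\mathcal Lu=\nu^1-\nu'\geq(g-1)1_K-(\delta+\delta').$$

Let $t\in I_{j+1}$ be very good, and put $\rho=4|I_j|\leq N/4$. Then $I_j\subseteq I(t,\rho/2)$ and $I(t,\rho)\subseteq11I_j$. Apply Lemma 8.2(d), splitting the integral at $\ell$. Regularity controls the radii above $\ell$, and (14) controls those below. We obtain

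$$\begin{aligned}\varphi'(t)\geq u(t)&\geq\frac{\epsilon f\mu(I_j)}{10R}-2R\alpha f\big(R^5\mu(I_j)+3e^{-3R}b\log N\big)-C\\&\geq\frac{\epsilon f\mu(I_j)}{20R}>v .\end{aligned}$$

Here we used $\alpha=c\epsilon R^{-7}$, $\mu(I_j)\geq e^{-2R}b$ and $v\leq4fe^{-4R}b$.

Make a call at rate $g$ with tolerance $v$. Afterwards every very good point of $I_{j+1}$ has been found in this round. This establishes the hypothesis for $j+1$. The largest cell contains $B$, so the round ends after $O(R)$ calls.

### 8.6. Proof of Lemma 5.1

**The number of rounds.** Every round other than the last has one of three outcomes:

- the base energy drops by at least $e^{-8R}|A|^2/P$ (Steps 1 and 2);
- at least $e^{-3R}|A|/P$ nodes are found (Step 4);
- at least $|A|/P$ nodes are found (Step 6).

The gains are arbitrary, so the total energy range need not be bounded. To handle this, put $r=\lfloor\epsilon|A|/4\rfloor$ and group the rounds into epochs. An epoch ends once more than $r$ nodes have been found in it. There are $O(1/\epsilon)$ epochs.

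At the start of an epoch, let $\theta$ be the least nonnegative number that $\varphi^*$ exceeds at no more than $r$ open nodes. Apply Lemma 8.3(b) to $f1_A$, with level $\varphi^*-\theta$ and tolerance $16r\Gamma$. Afterwards every open node has $\varphi^*\leq\theta+16r\Gamma$. Until the epoch ends, some open node $t_*$ has $\varphi^*(t_*)\geq\theta$.

By (11), a node found in a round has base level at least $-V$, while $t_*$ has base level at most zero. The difference between $\varphi^*$ and a base level has oscillation at most $4n\Gamma$. Every node found in these rounds therefore has $\varphi^*\geq\theta-Cn\Gamma$.

Up to a constant independent of $\nu$,

$$E(\nu)=\langle\varphi^*-\theta,\nu\rangle+O(n^2\Gamma).$$

The measure with unit masses on $K$ and all remaining mass at $t_*$ is feasible. It follows that, between the opening instruction and the last round of an epoch, the base energy falls by at most $Cn^2\Gamma$.

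A task thus has at most $Q^Ce^{CR}$ rounds. At most $(Q\log N)^C$ of them reach Step 5. Apart from the work inside its calls, the task uses at most $Q^Ce^{CR^3}$ instructions and new atoms.

**The recursion.** A task of rate $f$, span $d$ and ratio $Q$ makes calls of three types.

| Type | Steps | Number, at most | New rate, at least | New span, at most | New ratio, at most |
|---|---|---|---|---|---|
| I | 2, 6 | $Q^Ce^{CR}$ | $(1+\alpha)f$ | $d$ | $e^{5R}$ |
| II | 4 | $Q^Ce^{CR}$ | $(1-2R\alpha)f$ | $3e^{-R^3}d$ | $\log^3N$ |
| III | 5 | $(Q\log N)^C$ | $(1-C\alpha/R)f$ | $e^{-R}d$ | $\log^3N$ |

Start with

$$D=\emptyset,\qquad\zeta=0,\qquad A=T,\qquad f=1+\epsilon/2,\qquad V=|T|.$$

By the choice of $\gamma_*$, we have $\varphi^*\geq\Gamma M>V$ on $T$. Solving this task finds exactly $T$.

Since $\log N=R^9$, the spans allow at most $2R^6$ calls of type II and $R^8$ calls of type III along any branch. Together these multiply the rate by at least $\exp(-CR^7\alpha)=\exp(-Cc\epsilon)$, where $C$ does not depend on $c$. For small $c$, every rate is therefore at least $1+\epsilon/4$.

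A task of rate at least $\Gamma^3$ makes no calls. All rates are thus at most $2\Gamma^3$, and a branch has at most $C\alpha^{-1}\log\log N$ calls of type I. In particular, the recursion terminates.

Fix the sequence of types along a branch, and charge each factor $Q^C$ to the call that produced that ratio. Calls of types I and II then contribute a factor $e^{CR}$ each. Calls of type III contribute $(\log N)^C$ each. Summing over the sequences of types, the total number $G$ of instructions and atoms satisfies

$$\log G\leq C\big(R\alpha^{-1}\log\log N+R^7+R^8\log\log N\big)\leq C\epsilon^{-1}(\log N)^{8/9}\log\log N .$$

Each FILTER instruction lists at most $G$ atoms, so the script has $O(G^2\log N)$ bits. Finally, $\epsilon^{-1}\leq(\log N)^{1/100}$ and $8/9+1/100<9/10$. The script therefore has at most $\Lambda$ bits for all sufficiently large $N$. ∎
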